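# Greedy Set-Membership Safe Control Is Locally Self-Tuning Exactly on Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a safe controller that refines a constrained matrix zonotope (CMZ) of linear models online must excite the system to become optimal. We study the greedy scheme that applies a linear gain with the best exact worst-case contraction factor and changes that gain as little as possible. The input matrix has full column rank, and the prior admits a safe gain. The disturbances are i.i.d., with a positive Lipschitz density on a known zonotope around the origin.

We prove that the scheme reaches the optimal contraction factor, for every such disturbance law, every plant whose optimal factor is below one, and all sufficiently small priors, if and only if the compact convex safe set is a polytope. On polytopes, the expected cumulative loss over $N$ steps is then $O(\log N)$. For a single input, the smallness requirement can be replaced by knowing the sign of the input direction on each facet. In that case, the closed-loop model set shrinks at rate $O(1/t)$. In contrast, for a plant drawn uniformly from a full-dimensional prior, the open-loop model set has diameter of exact order $1/\log t$ in probability.

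## I. Introduction

Data-based safe control certifies that a set is $\lambda$-contractive for all models that explain the data [2]. CMZs represent these model sets exactly [3]. In [1], they are used to couple direct (closed-loop) and indirect (open-loop) learning: a safe gain is applied, the new samples refine the feasible open-loop model set (FOLMS), and $\lambda$ is minimized again. That work suggests an $O(1/t)$ identification rate and leaves open how to excite the system safely. However, data generated under a gain $K$ reveal only $A+BK$. It is therefore unclear whether this loop finds the best $\lambda$, and whether the polytopic shape of the safe set matters beyond computation.

Standard convergence results for set-membership identification assume persistent excitation [4]–[6]. Recently, Xu and Li [7] bounded the cumulative prediction width logarithmically without excitation. They obtained logarithmic regret for an *optimistic* bandit algorithm, but a robust controller is pessimistic and may never try a better gain. Which objectives can be tuned from closed-loop data is a classical question for certainty-equivalent control, where the linear quadratic cost generally fails [8], [9]. For bandits with finitely many actions, the failure of greedy learning is characterized through "decoy" models in [10]. A different obstruction, in which safety itself forbids informative experiments, is studied in [11]. To our knowledge, the role of the geometry of the safe set has not been examined.

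This paper shows that geometry decides the question. For polytopes, Theorem 1 gives an exact condition on the uncertainty in $B$ under which the greedy scheme becomes optimal. The condition holds when this uncertainty is small, and for single-input systems with known signs. For every other convex body, Theorem 2 constructs a plant on which the scheme stays suboptimal forever, with arbitrarily accurate priors. Finally, for single-input systems with known signs, Theorem 3 shows that direct learning is exponentially faster than indirect learning along the same trajectory.

**Notations and Definitions.** The Euclidean and Frobenius norms are denoted by $\|\cdot\|$. A *convex body* is a compact convex set with the origin in its interior. The polar of a convex body $\mathcal S$ is $\mathcal S^\circ$, and its gauge is
$$g(x)=\min\{s\ge0:x\in s\mathcal S\}=\max_{\eta\in\mathcal S^\circ}\eta^\top x.$$
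For $\theta=[A\ \ B]$, we write $\theta_B=B$. We set $\Phi(K)=[I_n\ \ K^\top]^\top$, so that $\theta\Phi(K)=A+BK$.

**Definition 1 (CMZ)** [3]. With its equality constraints vectorized, a CMZ with $s$ generators is a set
$$\mathcal M=\Big\{G_0+\sum_{i=1}^s\zeta_iG_i:\ \|\zeta\|_\infty\le1,\ \bar A\zeta=\bar b\Big\}.$$
The nonempty CMZs are exactly the polytopes of matrices [12].

## II. Operations on Constrained Matrix Zonotopes and Polytopes

This section collects known tools.

**Lemma 1** (cf. [12]). Let $\mathcal M$ be a nonempty CMZ, and let $\mathcal Z_w=\{c^h+G^h\xi:\|\xi\|_\infty\le1\}$ have $s_w$ generators. Then $\{\theta\in\mathcal M:x^+-\theta z\in\mathcal Z_w\}$ is a CMZ with $s+s_w$ generators. Moreover,
$$\max_{\theta\in\mathcal M}\eta^\top\theta z=\eta^\top G_0z+\min_\mu\Big\{\bar b^\top\mu+\sum_i|\eta^\top G_iz-\mu^\top\bar A_{:,i}|\Big\}.$$

*Proof:* Append $s_w$ zero generators with coefficients $\xi$, and impose $\sum_i\zeta_iG_iz+G^h\xi=x^+-G_0z-c^h$. The formula is linear programming duality. ∎

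**Lemma 2** (Hoffman [13]). For every matrix $M$ there is $\sigma_H>0$ such that
$$\operatorname{dist}(k,\{k':Mk'\le b\})\le\sigma_H\max_i\,(Mk-b)_i^+$$
for all $k$ and all $b$ for which the set is nonempty.

**Lemma 3** (Klee [14]). A convex body in $\mathbb R^n$, $n\ge2$, is a polytope if all its two-dimensional sections through the origin are polygons.

## III. Problem Formulation

Consider the system
$$x_{t+1}=A^*x_t+B^*u_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m.$$

**Assumption 1.** The plant $\theta^*=[A^*\ \ B^*]$ belongs to a known CMZ $\Theta_0$, which summarizes prior knowledge and offline data. The matrix $B^*$ has full column rank.

**Assumption 2.** The $w_t$ are i.i.d. on a known zonotope $\mathcal Z_w$ with the origin in its interior. Their density is positive and Lipschitz on $\mathcal Z_w$.

**Assumption 3.** The safe set $\mathcal S$ is a convex body, and $x_0\in\mathcal S$.

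Assumption 2 covers uniform and truncated Gaussian disturbances. The contraction factor of a closed-loop matrix $F$ is
$$\lambda(F)=\max_{x\in\mathcal S,\ w\in\mathcal Z_w}g(Fx+w).$$
This function is convex and coercive. It is Lipschitz with a constant $\ell$ that depends only on $\mathcal S$. Define the true and the certified performance of a gain by
$$J(K)=\lambda(A^*+B^*K),\qquad \Lambda(K,\Theta)=\max_{\theta\in\Theta}\lambda(\theta\Phi(K)).$$
Let $\lambda^*=\min J$ and $\mathcal K^*=\arg\min J$.

**Algorithm 1: Greedy Unified Learning for Safe Control**

Given $\Theta_0$ and any gain $K_{-1}$, repeat for $t=0,1,\dots$:

1. Compute $\lambda_t=\min_K\Lambda(K,\Theta_t)$. Let $K_t$ be the minimizer nearest to $K_{t-1}$.
2. Apply $u_t=K_tx_t$, and set $z_t=[x_t^\top\ \ u_t^\top]^\top$.
3. Update the FOLMS by $\Theta_{t+1}=\{\theta\in\Theta_t:x_{t+1}-\theta z_t\in\mathcal Z_w\}$.

**Assumption 4.** The initial design is safe, that is, $\lambda_0\le1$.

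The sets $\Theta_t$ decrease and contain $\theta^*$. Hence $\lambda_t$ is nonincreasing and $\lambda^*\le J(K_t)\le\lambda_t\le1$. In particular, $x_t\in\mathcal S$ for all $t$, and $K_t$ and $z_t$ are uniformly bounded. Sample $t$ is called *informative* if $\Theta_{t+1}\ne\Theta_t$. After an uninformative sample, $K_{t+1}=K_t$.

**Remark 1.** Algorithm 1 is an exact version of the online loop of [1], with batches of length one, and all our results concern this version. It uses the true worst case over the closed-loop CMZ $\Theta_t\Phi(K)$ in place of a norm bound, and $\mathcal Z_w$ in place of its interval hull. It also avoids the single-slack intersection formula in Lemma 4 of [1], which can discard feasible models. For $[-1,1]^2\cap\{\theta\le0\}$, that formula returns only the diagonal of $[-1,0]^2$.

**Definition 2.** The set $\mathcal S$ is *locally self-tuning* if the following holds for every disturbance law as in Assumption 2 and every plant with $B^*$ of full column rank and $\lambda^*<1$. There is $\varepsilon>0$ such that $\lambda_t\to\lambda^*$ almost surely, for every CMZ $\Theta_0\ni\theta^*$ of diameter at most $\varepsilon$ and all $K_{-1}$ and $x_0\in\mathcal S$.

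**Problem 1: Safe Learning Without Excitation.** Determine the locally self-tuning safe sets, and find how fast the closed-loop and open-loop model sets shrink.

## IV. Closed-Loop Learning Without Excitation

In this section, we show that the closed loop is always learned at the gains that are actually applied. Write $\Phi_t=\Phi(K_t)$, $\Gamma_t=\Theta_t-\theta^*$, and
$$e_t=\max_{\gamma\in\Gamma_t}\|\gamma\Phi_t\|,\qquad h_t=\max_{\gamma\in\Gamma_t}\|\gamma z_t\|.$$
The update becomes $\Gamma_{t+1}=\{\gamma\in\Gamma_t:w_t-\gamma z_t\in\mathcal Z_w\}$. Let $\mathcal F_t=\sigma(w_0,\dots,w_{t-1})$.

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\mathcal S$, $\Theta_0$, $\theta^*$, and the disturbance law. We do not optimize their dependence on the dimension.

Let $R=\max_{x\in\mathcal S}\|x\|$, so that $h_t\le Re_t$. Choose $r>0$ such that $\mathcal Z_w$ contains the ball of radius $2r$ about the origin. Let $a_i^\top w\le d_i$ be the facet inequalities of $\mathcal Z_w$, with $\|a_i\|=1$. The normals occur in opposite pairs, and $\max_ia_i^\top y\ge c_0\|y\|$ for all $y$ and some $c_0>0$. Since the density is bounded above and below,
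$$\mathbb P(a_i^\top w_t\ge d_i-\varepsilon)\ge c\min(\varepsilon,1),\qquad \mathbb P(\operatorname{dist}(w_t,\partial\mathcal Z_w)\le\varepsilon)\le C\varepsilon.\tag{1}$$

The first half of the next proof adapts the regularized-volume argument of [7]. Allowing a general body $\mathcal E$ will remove a logarithm in Section VI.

**Lemma 4.** Let Assumptions 1–4 hold. Let $\tau$ be an almost surely finite stopping time, and let $\mathcal E\supseteq\Gamma_\tau$ be an $\mathcal F_\tau$-measurable convex body. Suppose that $\|\gamma\Phi_t\|\le\omega$ for all $\gamma\in\mathcal E$ and $t\ge\tau$. Then, for $0<\nu\le1$,
$$\mathbb E\Big[\sum_{t\ge\tau}e_t\mathbf 1\{e_t\ge\nu\omega\}\,\Big|\,\mathcal F_\tau\Big]\le C\log(2/\nu).\tag{2}$$
Consequently, for $N\ge2$,
$$\mathbb E\sum_{t<N}e_t\le C\log N,\tag{3}$$
and the expected number of informative samples before time $N$ is at most $C\log N$.

*Proof:* We first prove (2) with $h_t$ in place of $e_t$. Put $\nu'=c_0\nu/(4R)$, $D=n(n+m)$, and $\mathcal G_t=\Gamma_t+\nu'\mathcal E$. For $t\ge\tau$, these sets decrease and lie between $\nu'\mathcal E$ and $(1+\nu')\mathcal E$. The total decrease of $\log\operatorname{vol}\mathcal G_t$ is therefore at most $D\log(1+1/\nu')$.

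Suppose $h_t\ge\nu\omega$. Choose $i$ and $\gamma^\circ\in\Gamma_t$ that jointly maximize $-a_i^\top\gamma z_t$. Denote this functional of $\gamma$ by $\psi$, and its maximum by $k$. Then $c_0h_t\le k\le C$. Also, $|\psi|\le k$ on $\Gamma_t$, and $|\psi|\le k/4$ on $\nu'\mathcal E$.

By (1), the event $a_i^\top w_t\ge d_i-k/4$ has conditional probability at least $ch_t$. On this event, $\psi\le k/4$ on $\Gamma_{t+1}$, and so $\psi\le k/2$ on $\mathcal G_{t+1}$. However, on the subset $\frac45\gamma^\circ+\frac15\mathcal G_t$ of $\mathcal G_t$,
$$\psi\ge\tfrac45k-\tfrac15\cdot\tfrac54k>k/2.$$
Thus $\operatorname{vol}\mathcal G_{t+1}\le(1-5^{-D})\operatorname{vol}\mathcal G_t$ on this event. The conditional expected decrease of the log-volume is at least $ch_t$, and summing proves the bound for $h_t$.

We now pass to $e_t$. If $h_t>r$, then $h_t\ge ce_t$ because $e_t$ is bounded. If $h_t\le r$, choose $\gamma\in\Gamma_t$ attaining $e_t$, and a row $y^\top$ of $\gamma\Phi_t$ with $\|y\|\ge e_t/\sqrt n$. Choose a sign such that $\pm y^\top\theta^*z_t\ge0$. With conditional probability at least $c$,
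$$\|w_t\|\le r\quad\text{and}\quad\pm y^\top w_t\ge r\|y\|/2.$$
The first inequality makes the sample uninformative, so $\Gamma_{t+1}=\Gamma_t$ and $K_{t+1}=K_t$. The second then gives $h_{t+1}\ge|y^\top x_{t+1}|\ge ce_t$.

Hence, for some constant $c_1\in(0,1]$ and $\tilde h_t=h_t\mathbf 1\{h_t\ge c_1\nu\omega\}$,
$$e_t\mathbf 1\{e_t\ge\nu\omega\}\le C\,\mathbb E[\tilde h_t+\tilde h_{t+1}\mid\mathcal F_t].$$
Summing and using the first part with $c_1\nu$ proves (2).

For (3), take $\tau=0$, a fixed ball $\mathcal E\supseteq\Gamma_0$, and $\nu=1/N$. The terms below the threshold contribute at most $\omega$. Finally, an informative sample requires $\operatorname{dist}(w_t,\partial\mathcal Z_w)\le Re_t$, so (1) and (3) give the last claim. ∎

The next lemma limits what any excitation can achieve.

**Lemma 5.** Let Assumptions 1–3 hold with $\theta^*\in\operatorname{int}\Theta_0$. Apply any causal, possibly randomized, inputs that keep the state in $\mathcal S$, and update $\Theta_t$ as in Step 3. Then, for $t\ge1$,
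$$\mathbb E\min_K\Lambda(K,\Theta_t)\ge\lambda^*+c/t.$$

*Proof:* The $z_s$ are bounded, because $B^*u_s=x_{s+1}-A^*x_s-w_s$ and $B^*$ has full column rank. Let $\rho=c/t$ with $c$ small. By (1) and a union bound, $\Gamma_t$ contains the ball of radius $\rho$ with probability at least $1/2$.

For any $K$, we can write $J(K)=\eta^\top((A^*+B^*K)x+w)$ with $\eta\in\partial\mathcal S^\circ$, $x\in\partial\mathcal S$, and $w\in\mathcal Z_w$. Adding $\rho\,\eta x^\top/(\|\eta\|\|x\|)$ to $A^*$ raises this expression by $\rho\|\eta\|\|x\|\ge c\rho$. On the above event, therefore, $\Lambda(K,\Theta_t)\ge\lambda^*+c\rho$ for all $K$. ∎

## V. Self-Tuning Safe Control

This section characterizes the locally self-tuning sets. First let $\mathcal S=\{x:H_jx\le1\ \ \forall j\}$ be a polytope with vertex set $\mathcal V$, and put $y_j=\max_{w\in\mathcal Z_w}H_jw$. Then
$$\lambda(F)=\max_{j,\ v\in\mathcal V}(H_jFv+y_j).\tag{4}$$

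Let $\mathcal B=\{\theta_B:\theta\in\Theta_0\}$, and define
$$\Psi(K)=\min_L\max_{B\in\mathcal B}\lambda(A^*+B^*K+BL).$$
This is the best factor that can be certified from $\mathcal B$ and exact knowledge of the closed loop at $K$. Clearly, $\lambda^*\le\Psi\le J$. We call $K$ a *trap* if $\lambda^*<\Psi(K)=J(K)\le1$. Traps are a worst-case analogue of the decoys of [10].

The next assumption is used only where it is stated.

**Assumption 5.** The set $\mathcal S$ is a polytope, $m=1$, and $H_jB\ne0$ for all $j$ and all $B\in\mathcal B$.

Since $\mathcal B$ is convex, this says that the sign of each $H_jB^*$ is known.

**Theorem 1.** Let Assumptions 1–4 hold, and let $\mathcal S$ be a polytope.

(a) If there is no trap, then $\lambda_t\to\lambda^*$ almost surely, and for $N\ge2$,
$$\mathbb E\sum_{t<N}(\lambda_t-\lambda^*)\le C\log N.$$

(b) If $K$ is a trap, then there is a prior with the same set $\mathcal B$, satisfying Assumptions 1 and 4, for which Algorithm 1 started at $K_{-1}=K$ never leaves $K$.

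(c) There is no trap if $\operatorname{diam}\mathcal B\le\beta_0$, where $\beta_0>0$ depends only on $\mathcal S$ and $B^*$. There is also no trap under Assumption 5.

*Proof:* (a) The function $\Psi$ is convex, being the partial minimum of a jointly convex function. By (4), the compact set $\{J\le1\}$ is a finite union of polytopes on which $J$ is affine. At each vertex of these polytopes, either $\Psi=J=\lambda^*$ or $\Psi<J$. Hence there is $\kappa\in[0,1)$ such that
$$\Psi(K)-\lambda^*\le\kappa\,(J(K)-\lambda^*)\tag{5}$$
at all these vertices. On each polytope, the left side is convex and the right side is affine. Therefore, (5) holds on all of $\{J\le1\}$.

For $\theta=[A\ \ B]\in\Theta_t$, one has
$$A+B(K_t+L)=A^*+B^*K_t+BL+(\theta-\theta^*)\Phi_t.$$
Thus $\lambda_t\le\Psi(K_t)+\ell e_t$. Combining this with (5) and $J(K_t)\le\lambda_t$ gives
$$\lambda_t-\lambda^*\le\frac{\ell}{1-\kappa}\,e_t.\tag{6}$$
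The cumulative bound follows from (3). Since $\lambda_t$ is monotone, that bound forces its limit to be $\lambda^*$ almost surely.

(b) Take $\Theta_0=\{[A^*+B^*K-BK\ \ B]:B\in\mathcal B\}$. Then $\lambda_0=\Psi(K)=J(K)$, so $K_0=K$. All these models have the same closed loop under $K$, and no sample is informative.

(c) Let $J(K)>\lambda^*$, let $K^*$ be the nearest point of $\mathcal K^*$, and put $L=K^*-K$. By Lemma 2 and (4), $\|L\|\le\sigma_H(J(K)-\lambda^*)$, where $\sigma_H$ depends only on $\mathcal S$ and $B^*$. Since
$$A^*+B^*K+BL=A^*+B^*K^*+(B-B^*)L,$$
we obtain $\Psi(K)-\lambda^*\le\ell\sigma_H\operatorname{diam}(\mathcal B)\,(J(K)-\lambda^*)$. It suffices to take $\beta_0=1/(2\ell\sigma_H)$.

Now let Assumption 5 hold. Each pair $(j,v)$ attaining $J(K)$ satisfies $(H_jB^*)(Lv)\le\lambda^*-J(K)<0$. Hence $(H_jB)(Lv)$ is negative, uniformly over $B\in\mathcal B$. All other pairs have positive slack. A small positive multiple of $L$ therefore shows that $\Psi(K)<J(K)$. ∎

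**Remark 2.** If $\theta^*\in\operatorname{int}\Theta_0$, Lemma 5 shows that the order $\log N$ is optimal, even among schemes that inject safe excitation. By Lemma 1 and (4), $\lambda_t$ is the value of a linear program with one block for each facet–vertex pair. By Lemma 4, this program has to be solved only $O(\log N)$ times in expectation. If uninformative samples are dropped, the FOLMS gains $O(\log N)$ generators in expectation.

The proof above uses the fact that $J$ grows linearly away from $\mathcal K^*$. The gain from moving toward the optimum then outweighs the added model uncertainty. We now show that every non-polytopic set has a direction in which this balance fails.

**Theorem 2.** Let $\mathcal S$ be a convex body that is not a polytope. There are a zonotope $\mathcal Z_w$ with the origin in its interior, and a single-input plant with $B^*\ne0$ and $\lambda^*<1$, with the following property. For every $\varepsilon>0$, there are a CMZ $\Theta_0$ and a gain $\bar K$ such that
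$$\theta^*\in\operatorname{int}\Theta_0,\qquad\operatorname{diam}\Theta_0\le\varepsilon,\qquad\lambda^*<J(\bar K)\le\lambda_0<1,$$
and Algorithm 1 gives $K_t=\bar K$ for all $t\ge0$. This holds for every $K_{-1}$, every $x_0\in\mathcal S$, and every disturbance sequence in $\mathcal Z_w$.

*Proof:* We first find the input direction. Necessarily $n\ge2$, and by Lemma 3 some planar section of $\mathcal S$ through the origin is not a polygon. Take a square centered at the origin in that plane. Along one of its sides, $g$ is not piecewise affine with finitely many pieces. By compactness, there are $p\ne0$ and $p'$ such that $s\mapsto g(p+sp')$ is affine on no interval $[0,s_0]$ with $s_0>0$.

Rescale so that $g(p)=1$, and let $\mu$ be the right derivative of this function at zero. Then $\chi(s)=g(p+sp')-1-\mu s$ is positive for $s>0$ and is $o(s)$. Put $b=p'-\mu p$. By homogeneity, for small $s>0$,
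$$\varphi(s):=g(p+sb)=1+(1-\mu s)\,\chi\Big(\frac{s}{1-\mu s}\Big).$$
Thus $b\neq0$, $\varphi(s)>1$ for small $s>0$, and $\varphi'(0+)=0$. Since $\varphi$ is convex, its subgradients at $s$ tend to zero as $s\downarrow0$.

Next, we choose the disturbance set. Let $w^0=p/2$. Take a basis $v^1,\dots,v^n$, with each vector close to $w^0/n$, whose sum is $(1+\delta)w^0$ for a small $\delta>0$. Set
$$\mathcal Z_w=\Big\{w^0-\sum_i\xi_iv^i:\ \xi\in[0,1]^n\Big\}.$$
The origin is interior, since it corresponds to $\xi_i=1/(1+\delta)$. Every vertex other than $w^0$ is close to $(1-k/n)w^0$ for some $1\le k\le n$, and so has gauge below $g(w^0)=1/2$. Hence, for all $F$ in an open neighborhood $\mathcal N$ of zero,
$$\lambda(F)=\max_{\eta\in\mathcal S^\circ,\ x\in\mathcal S}\eta^\top(w^0+Fx)<1.\tag{7}$$
Call $\eta$ *active* at $F$ if it belongs to a maximizing pair. Active vectors lie on $\partial\mathcal S^\circ$, so they have norm at least $1/R$.

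We now choose the plant. Let $f$ be a point of $\mathcal S^\circ$ of largest norm. Then $\mathcal S$ contains the ball of radius $1/\|f\|$, and $f^\top\mathcal S=[-\bar\xi,1]$ for some $\bar\xi>0$. Define $F(\sigma,s)=(\sigma p+sb)f^\top$. Fix $\sigma>0$ with $\sigma\bar\xi<1/2$ and $F(\sigma,0)\in\mathcal N$, and let
$$A^*=F(\sigma,0),\qquad B^*=b.$$

For $(\sigma',s)$ near $(\sigma,0)$, the convex function $\xi\mapsto g(w^0+\xi(\sigma'p+sb))$ is larger at $1$ than at $-\bar\xi$. Every maximizer in (7) at $F(\sigma',s)$ therefore has $f^\top x=1$. In particular, for small $s>0$, the gain $\bar K=sf^\top$ has closed loop $\bar F=F(\sigma,s)$ and satisfies
$$J(\bar K)=(\tfrac12+\sigma)\,\varphi\Big(\frac{s}{1/2+\sigma}\Big)>J(0)\ge\lambda^*.$$

If $\eta$ is active at $\bar F$, then $\eta^\top((\frac12+\sigma)p+sb)=J(\bar K)$, and $\eta^\top b$ is a subgradient of $\varphi$ at $s/(1/2+\sigma)$. Given $\beta>0$, we can thus fix $s\in(0,1]$ so small that all such $\eta$ satisfy
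$$\eta^\top p>0,\qquad|\eta^\top b|<\beta':=\beta/(2R).$$
By compactness, these strict inequalities also hold for the active vectors at every $F$ in a small ball $\mathcal U\subset\mathcal N$ about $\bar F$.

Put $\mathcal B=b+[-\beta,\beta]^n$. If $F\in\mathcal U$ and $\eta$ is active at $F$, then $\eta^\top\mathcal B\supseteq[-\beta',\beta']$. For every $L$, it follows that
$$\max_{B\in\mathcal B}\lambda(F+BL)\ \ge\ \eta^\top w^0+\max_{x\in\mathcal S}\big(\eta^\top Fx+\beta'|Lx|\big)\ \ge\ \lambda(F).\tag{8}$$

It remains to choose the prior. Take $F'=F(\sigma',s)\in\mathcal U$ with $\sigma'$ slightly larger than $\sigma$. Since $\eta^\top p>0$ for $\eta$ active at $\bar F$, we have $\lambda(F')>\lambda(\bar F)$. Let $\mathcal P\subset\mathcal U$ be the convex hull of $F'$ and a box centered at $\bar F$ on which $\lambda<\lambda(F')$. Then $F'$ maximizes $\lambda$ on $\mathcal P$. Define
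$$\Theta_0=\{[F-B\bar K\ \ B]:\ F\in\mathcal P,\ B\in\mathcal B\}.\tag{9}$$
This polytope contains $\theta^*$ in its interior, and $\Lambda(\bar K,\Theta_0)=\lambda(F')<1$. Its diameter is at most $\varepsilon$ if $\beta$ and $\mathcal U$ are small enough.

Let $\eta$ be active at $F'$. Then $\eta^\top F'=kf^\top$ for a scalar $k$, and $\lambda(F')=\eta^\top w^0+k$. For $L\ne0$,
$$\max_{x\in\mathcal S}\big(kf^\top x+\beta'|Lx|\big)\ge\max_\pm\frac{\|kf\pm\beta'L^\top\|}{\|f\|}>k.$$
By (8), $\bar K$ is therefore the unique minimizer at $t=0$.

As long as $\bar K$ is applied, the data constrain only $F$ in (9). Thus $\Theta_t$ keeps the form (9), with $\mathcal P$ replaced by a subset. By (8), $\bar K$ remains a minimizer, and Algorithm 1 keeps it. ∎

**Corollary 1.** A convex body is locally self-tuning if and only if it is a polytope.

*Proof:* If $\lambda^*<1$, then Assumption 4 holds for all sufficiently small priors, by continuity. For a polytope, apply Theorem 1(a) and (c). For any other body, apply Theorem 2 with uniform disturbances. ∎

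## VI. Separating Direct and Indirect Learning

We now compare the closed-loop CMZ $\Theta_t\Phi_t$ with the FOLMS $\Theta_t$. The optimal gain need not be unique, so we first bound the motion of $K_t$.

**Lemma 6.** Under Assumptions 1–5, there is a constant $C_1>0$ such that $\|K_t-K_s\|\le C_1(\lambda_s-\lambda_t)$ for all $t\ge s\ge0$.

*Proof:* By (4), the minimizers at time $t$ are the gains that satisfy, for all $j$ and $v$,
$$\operatorname{sign}(H_jB^*)\,Kv\le\min_{[A\ B]\in\Theta_t}\frac{\lambda_t-y_j-H_jAv}{|H_jB|}.$$
The left sides do not depend on $t$, and $|H_jB|$ is bounded away from zero. Since $\Theta_{t+1}\subseteq\Theta_t$, each right side decreases by at most $C(\lambda_t-\lambda_{t+1})$ in one step. Lemma 2 and the nearest-minimizer rule give $\|K_{t+1}-K_t\|\le C_1(\lambda_t-\lambda_{t+1})$. Summing completes the proof. ∎

**Theorem 3.** Let Assumptions 1–5 hold, and let $t\ge2$.

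(a) One has $\mathbb E[\lambda_t-\lambda^*]+\mathbb E[\operatorname{diam}(\Theta_t\Phi_t)]\le C/t$.

(b) If $\theta^*\in\operatorname{int}\Theta_0$, then for every $\varepsilon>0$,
$$\mathbb P(\operatorname{diam}\Theta_t\ge\varepsilon/\log t)\ge1-C\varepsilon.$$

(c) Suppose that $\Theta_0$ has nonempty interior and $\theta^*$ is drawn uniformly from $\Theta_0$, independently of the disturbances. Then
$$\lim_{M\to\infty}\ \limsup_{t\to\infty}\ \mathbb P(\operatorname{diam}\Theta_t>M/\log t)=0.$$

*Proof:* (a) Put $\beta=1+\operatorname{diam}\mathcal B$ and $q_t=e_t+\beta C_1(\lambda_t-\lambda^*)$. Since $e_{t+1}\le e_t+\beta\|K_{t+1}-K_t\|$, Lemma 6 shows that $q_t$ is nonincreasing. By (6) and Lemma 6, for some $C_2\ge1$,
$$q_t\le C_2e_t,\qquad\beta\|K_t-K_s\|\le q_s\quad(t\ge s).\tag{10}$$
By (3), $q_t\to0$ almost surely. Let $T(\varepsilon)$ be the first time at which $q_t\le\varepsilon$.

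Let $\tau$ be a finite stopping time with $q_\tau\le2\varepsilon$. The convex body
$$\mathcal E=\{\gamma:\ \|\gamma\Phi_\tau\|\le2\varepsilon,\ \|\gamma_B\|\le\beta\}$$
contains $\Gamma_\tau$. By (10), it satisfies the hypothesis of Lemma 4 with $\omega=4\varepsilon$. For $\tau\le t<T(\varepsilon)$, we have $e_t>\varepsilon/C_2$. Taking $\nu=1/(4C_2)$ in (2) gives
$$\mathbb E[(T(\varepsilon)-\tau)^+\mid\mathcal F_\tau]\le C/\varepsilon.$$

Apply this at the levels $2^k\varepsilon$, $k\ge0$, with $\tau=\max(s,T(2^{k+1}\varepsilon))$. Summing over $k$ yields $\mathbb E[(T(\varepsilon)-s)^+\mid\mathcal F_s]\le C/\varepsilon$ for every $s$. Markov's inequality on consecutive blocks of length $\lceil2C/\varepsilon\rceil$ gives $\mathbb P(q_t>\varepsilon)\le2e^{-c\varepsilon t}$ for $\varepsilon\le q_0$. For larger $\varepsilon$, this probability is zero. Integrating, we obtain
$$\mathbb Eq_t\le C/t.\tag{11}$$
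Since $\operatorname{diam}(\Theta_t\Phi_t)\le2e_t$, part (a) follows.

(b) By enlarging $C$, we may assume that $\varepsilon$ is small. Let $\rho=\varepsilon/\log t$ and $\gamma=b\,[-K_t\ \ 1]$, where $b\in\mathbb R^n$ and $\|b\|=\rho$. Then $\gamma\in\Gamma_0$ and $\|\gamma\|\ge\rho$. For $s<t$, (10) gives
$$\|\gamma z_s\|=\rho\,|(K_s-K_t)x_s|\le\rho Rq_s.$$
So $\gamma\in\Gamma_t$ unless $\operatorname{dist}(w_s,\partial\mathcal Z_w)\le\rho Rq_s$ for some $s<t$. Since $q_s$ is $\mathcal F_s$-measurable, (1) and (11) bound the probability of this event by $C\rho\sum_{s<t}\mathbb Eq_s\le C\varepsilon$.

(c) We show that the gain typically has an error of order $1/s$ at time $s$, and that these errors excite the system.

Every $\theta\in\Theta_0$ is an admissible plant. Write $\mathbb P_\theta$ for the corresponding law, and let $U_v(\theta)$ be the minimum of $Kv$ over its optimal gains. Given $\alpha\in(0,1)$, call a time $s\ge1$ *good* if
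$$q_s\le\frac1{\alpha s}\qquad\text{and}\qquad|K_sv-U_v(\theta^*)|\ge\frac\alpha s\quad\text{for all }v\in\mathcal V.$$

*Step 1: Most times are good.* We claim that
$$\lim_{\alpha\to0}\limsup_{s\to\infty}\mathbb P(s\text{ is not good})=0.\tag{12}$$
For the first requirement, use (11), Markov's inequality, and dominated convergence in $\theta$.

For the second, we use a translation argument in the spirit of Le Cam's treatment of superefficiency [16]. Fix $v$ and consider the volume-preserving shear
$$\Sigma_l[A\ \ B]=[A-lBv^\top/\|v\|^2\ \ \ B].$$
It translates the optimal gains by $lv^\top/\|v\|^2$, so $U_v(\Sigma_l\theta)=U_v(\theta)+l$.

By Assumption 2, translating the disturbance law by $y$ changes it by at most $C\|y\|$ in total variation. Suppose that $\theta$ and $\Sigma_l\theta$ both lie in $\Theta_0$. Coupling one step at a time shows that their laws of $(x_0,\dots,x_s)$ differ by at most $Cs|l|$ in total variation, with $C$ uniform over $\Theta_0$.

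Consider the trajectory events $E_\theta=\{|K_sv-U_v(\theta)|<\alpha/s\}$, and let $\theta^k=\Sigma_{2k\alpha/s}\theta$ for $0\le k<N$. The events $E_{\theta^k}$ are disjoint. Whenever all $\theta^k$ lie in $\Theta_0$, comparison with $\mathbb P_\theta$ gives
$$\sum_{k<N}\mathbb P_{\theta^k}(E_{\theta^k})\le1+CN^2\alpha.$$
The relative volume of such $\theta$ tends to one as $s\to\infty$. Integrating over $\theta$ gives $\limsup_s\mathbb P(E_{\theta^*})\le1/N+CN\alpha$. The choice $N=\lceil\alpha^{-1/2}\rceil$ proves (12).

Let $\mathcal A_t$ be the event that the sum of $1/s$ over the good times $s\le\sqrt t$ is at least $\frac14\log t$. The sum over all $s\le\sqrt t$ is at least $\frac12\log t$. By (12) and Markov's inequality,
$$\lim_{\alpha\to0}\limsup_{t\to\infty}\mathbb P(\mathcal A_t^c)=0.\tag{13}$$

*Step 2: Good times excite the system.* Fix $\theta^*$ and $\alpha$, and allow constants to depend on both. By (10), $K_t$ converges to some $K_\infty\in\mathcal K^*$.

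Some pair $(j,v)$ in (4) attains $\lambda^*$ at every optimal gain. Otherwise, an average of optimal gains would have $J<\lambda^*$. Since $H_jB^*\ne0$, this vertex satisfies $K_\infty v=U_v(\theta^*)$.

Put $\Delta_s=K_s-K_\infty$. Although $K_\infty$ depends on the future, $\Delta_sv$ is $\mathcal F_s$-measurable. At a good time, $\|\Delta_s\|\le1/(\alpha s)$ and $|\Delta_sv|\ge\alpha/s$. With $\bar x=-\operatorname{sign}(\Delta_sv)\,rv/(2\|v\|)$, it follows that
$$\|x-\bar x\|\le\frac{r\alpha^2}{4R}\quad\Longrightarrow\quad\Delta_sx\le-\frac{r\alpha}{4Rs}.\tag{14}$$

Since $J(K_s)\le1$ and $\mathcal Z_w\supseteq(2r/R)\mathcal S$, we have $(A^*+B^*K_s)\mathcal S\subseteq(1-2r/R)\mathcal S$. Choose a large constant $k$. Require $w_s,\dots,w_{s+k-2}$ to be close to zero and $w_{s+k-1}$ to be close to $\bar x$, all with norm at most $r$. For a small enough fixed tolerance, the gain $K_s$ then brings $x_{s+k}$ into the ball in (14). This event has conditional probability at least $c$. If $s$ is good and $s\ge s_0:=R/(\alpha r)$, then $Re_s\le r$. These $k$ samples are then uninformative, so indeed $K_s=\dots=K_{s+k}$.

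Let $\rho=M/\log t$, with $t$ large. For $s_0\le s\le\sqrt t$, let $\mathcal C_{s,i}$ be the event that $s$ is good, the event just described occurs, and $a_i^\top w_{s+k}\ge d_i-\rho/s$. Then $\mathcal C_{s,i}\in\mathcal F_{s+k+1}$. By (1), at good times,
$$\pi_{s,i}:=\mathbb P_{\theta^*}(\mathcal C_{s,i}\mid\mathcal F_s)\ge c\rho/s.$$

On $\mathcal C_{s,i}$, every $\gamma\in\Gamma_t$ satisfies $-a_i^\top\gamma z_{s+k}\le\rho/s$. Moreover,
$$\gamma z_{s+k}=\gamma\Phi(K_\infty)x_{s+k}+\gamma_B\Delta_sx_{s+k},\qquad\|\gamma\Phi(K_\infty)\|\le2q_t.$$
By (14), $a_i^\top\gamma_B\le C(\rho+\sqrt t\,q_t)$. By (11), $\sqrt t\,q_t\le\rho$ with probability tending to one. Suppose that this holds and that, for each $i$, some $\mathcal C_{s,i}$ occurs. Then $\gamma_B$ and $\gamma\Phi(K_\infty)$ both have norm at most $C\rho$, and so $\operatorname{diam}\Theta_t\le C\rho$.

*Step 3: The required events occur.* Fix $i$, and split the times $s_0\le s\le\sqrt t$ into residue classes modulo $k+1$. Since $(1-\pi)e^\pi\le1$, successive conditioning shows that, for each class,
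$$\mathbb E_{\theta^*}\prod_s(1-\mathbf 1_{\mathcal C_{s,i}})\,e^{\pi_{s,i}}\le1.$$
On $\mathcal A_t$, for large $t$, some class has $\sum_s\pi_{s,i}\ge cM$. Hence the probability that $\mathcal A_t$ occurs but no $\mathcal C_{s,i}$ does is at most $(k+1)e^{-cM}$. A union bound over $i$ gives
$$\limsup_{t\to\infty}\mathbb P_{\theta^*}\big(\mathcal A_t,\ \operatorname{diam}\Theta_t>CM/\log t\big)\le Ce^{-cM}.$$

Thus, for each $\theta^*$ and $\alpha$,
$$\lim_{M\to\infty}\limsup_{t\to\infty}\mathbb P_{\theta^*}\big(\mathcal A_t,\ \operatorname{diam}\Theta_t>M/\log t\big)=0.$$
By the reverse Fatou lemma and dominated convergence, the same holds after averaging over $\theta^*$. Letting $\alpha\to0$ and using (13) completes the proof. ∎

**Remark 3.** In the setting of part (c), parts (b) and (c) show that $\operatorname{diam}\Theta_t$ has exact order $1/\log t$ in probability. The $O(1/t)$ rate suggested in [1] therefore holds without excitation for the closed-loop set and the contraction factor, but fails for the FOLMS. By Lemma 5, it is the best possible rate for the contraction factor. The logarithm is the sum of the controller's own errors. Logarithmic growth of information under feedback is also a known borderline case for least squares [15].

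## VII. Illustrative Example

Consider the benchmark plant of [2] with the disturbance zonotope of [1]:
$$A^*=\begin{bmatrix}0.8&0.5\\-0.4&1.2\end{bmatrix},\quad B^*=\begin{bmatrix}0\\1\end{bmatrix},\quad G^h=\begin{bmatrix}0.05&0.08\\0.01&0.06\end{bmatrix},\quad c^h=0.$$
The safe set is given by $|0.2x_1+0.4x_2|\le1$ and $|-0.15x_1+0.2x_2|\le1$. Its vertices are $\pm v$ and $\pm v'$, where $v=(6,-0.5)$ and $v'=(-2,3.5)$.

The values $Kv$ and $Kv'$ can be assigned independently. With $Kv'=-5$, the vertices $\pm v'$ contribute only $0.084$ to (4). With $u=Kv$, the vertices $\pm v$ contribute
$$\max\{|0.4u-0.29|+0.054,\ \ |0.2u-1.2825|+0.0055\}.$$
Hence $\lambda^*=0.78$, attained at $u=2.54$, and the optimal gains form a segment.

Assumption 5 requires only that $\mathcal B$ lie in the open cone $b_1+2b_2>0$, $4b_2-3b_1>0$. Under Assumption 2, every such prior with $\lambda_0\le1$ gives $\mathbb E\lambda_t=0.78+O(1/t)$.

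In contrast, suppose that $\mathcal B$ contains the boundary point $(4/3,1)$ of this cone. The gain with $Kv=2$ and $Kv'=-5$ has $J(K)=0.888$. This value is attained on facets parallel to $(4/3,1)$, so no change of gain can be certified to reduce it. This gain is a trap.

## VIII. Conclusion

Under the stated disturbance model, polytopes are exactly the convex bodies on which exact greedy set-membership control becomes optimal from all sufficiently accurate priors. For single-input systems, known facet signs and a safe initial design suffice. The certified contraction factor then converges at rate $1/t$, although a uniformly drawn plant is identified only at rate $1/\log t$. The sharp pointwise rates for several inputs, and the case of a loose disturbance bound, remain open.
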